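\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\Newt}{\operatorname{Newt}}
\newcommand{\early}{\mathrm{early}}
\newcommand{\late}{\mathrm{late}}

\title{The Collapse of Attention in Permutation-Invariant Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alur, Hays, Raghavan and Shah ask whether a decoder-only transformer can guarantee that its output does not depend on the order of its context. They rule out one mechanism, undoing the permutation in place, and show that scratch tokens restore it. We prove a limit that applies to every mechanism. A decoder with $T$ heads in total evaluates about $Tn^2/2$ attention scores on $n$ tokens. If $T\le n/4$ and the output is exactly permutation invariant, then the same output can be computed from scores of which all but $4Tn$ are sums of functions of \emph{two} raw tokens. This holds at any width, with arbitrary positional encodings and with normalization layers, and it extends to sigmoid gates and scratch tokens. For division-free decoders, which include the model of Alur et al., ``two'' becomes ``one'' when $T<(n-1)/\log_2 n$. Both thresholds are optimal up to constant factors. We also show that reproducing two layers of bidirectional attention with $s\le n$ scratch tokens takes $(s+1)T=\Theta(n)$, even in the limit of infinite weights.
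\end{abstract}

\section{Introduction}

Many prompts contain an unordered collection, such as labeled examples, answer options or retrieved facts. The predictions of language models often change when the collection is reordered \cite{lu,pezeshkpour}. This can be prevented by changing the architecture \cite{egressy}. Alur et al.\ \cite{alur} ask whether an ordinary, causally masked decoder can instead guarantee invariance through its weights.

They study one sufficient mechanism, which is to rewrite the context in a canonical order. An attention-only decoder of any depth cannot do this in place, because some token would have to be written before it is read. With $n$ scratch tokens, two layers suffice in the limit of large weights. Their obstruction, however, concerns where a long output is written. It does not apply to a prediction at the last position, and some invariant predictions, such as the mean of the tokens, are easy to compute. What invariance itself costs is left open.

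\textbf{Permutation-invariant decoders.} We assume only that the output is invariant and ask what this forces. Stacking attention layers lets the score between two tokens depend on the rest of the context. We show that in an invariant decoder almost all such scores are redundant. The number that remain is at most four times the number evaluated from the last context token onward.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Decoder & Budget & Consequence\\
\midrule
Division-free, as in \cite{alur} & $(s+1)T<(n-1)/\log_2(n+s)$ & collapse to one-token scores\\
With division and normalization & $(s+1)T\le n/4$ & collapse to two-token scores\\
Either & $(s+1)T=\Theta(n)$ & cost of two bidirectional layers\\
\bottomrule
\end{tabular}
\caption{Invariant decoders with $n$ context tokens, $s$ further tokens, $T$ heads in total and no sigmoid gates. Each collapse allows $O((s+1)Tn)$ exceptional scores.}
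\end{table}

\textbf{Contributions.} In Section~\ref{sec:pair} we prove the collapse to two-token scores. Width and positional encodings are unrestricted, depth may be linear in $n$, and the weights need not be generic or identifiable. The proof uses the Ax--Schanuel theorem to extract a space of scores on which the symmetric group acts. The causal mask makes a quotient of this space small, and the symmetric group has very few small representations.

In Section~\ref{sec:single} we show that, without division, the two-token scores are redundant as well. In Section~\ref{sec:lower} we give explicit invariant scalar functions that the unmasked model of \cite{alur} computes with two or three heads, and for which a decoder needs $(s+1)T\ge n/4$. For a constant number of heads, the linear padding used in \cite{alur} is therefore necessary even when the output is a single number. Section~\ref{sec:possible} gives matching constructions.

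To our knowledge these are the first structure theorems for invariant softmax decoders of arbitrary width. The closest structure theorem assumes identifiability \cite{shahverdi}. The linear depth separation between encoders and decoders in \cite{ewer} rests on a conjecture. The unconditional separation in \cite{cpw}, which is for finite precision, reaches depth about $\log\log n$.

\textbf{Limitations.} As in \cite{alur}, tokens are real vectors and arithmetic is exact. The results do not cover approximate invariance, or invariance on a finite vocabulary only. They restrict the exponentials in a computation, but not the arithmetic that combines them. The two collapse theorems need analytic activations. The lower bound for two bidirectional layers also covers ReLU and limits of weights, but gives no rate for the approximation error. We do not study training.

\textbf{Organization.} Section~\ref{sec:results} contains the definitions and theorems. Appendix~\ref{app:related} covers further related work and the sources of our methods. The proofs are in Appendix~\ref{app:proofs}.

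\section{Statement of Technical Results}\label{sec:results}

The input is a context $x=(x_1,\dots,x_n)$ of tokens in $\R^d$ and an optional query $q\in\R^d$. Throughout, $n\ge16$.

\begin{definition}[Invariance]
For $\sigma\in S_n$, let $(\sigma F)(x,q)=F(x_{\sigma(1)},\dots,x_{\sigma(n)},q)$. The function $F$ is \emph{invariant} if $\sigma F=F$ for every $\sigma$.
\end{definition}

\textbf{The transformer model.} There are $N=n+s$ positions. The initial state $h_t$ is $x_t$ for $t\le n$. Each of the last $s$ positions holds $q$ or a fixed scratch token. A head returns, at position $t$,
\[
\frac{\sum_{u\le t}e^{z_{tu}}\,\mathsf{val}_u(h_u)}{\sum_{u\le t}e^{z_{tu}}},
\qquad z_{tu}=\langle \mathsf{que}_t(h_t),\mathsf{key}_u(h_u)\rangle .
\]
A layer evaluates its heads and then computes the new $h_t$ from the old $h_t$ and the head outputs at $t$. The output $F$ is any polynomial in the final states.

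The query, key, value and update maps are circuits of any size over real constants, $+$, $-$, $\times$, $\div$, $\sqrt{\cdot}$ and $\sig(z)=e^z/(1+e^z)$. They may differ across positions, heads and layers. Divisors must be nonzero and radicands positive on every input. This covers absolute and rotary positional encodings, SwiGLU, and LayerNorm or RMSNorm with a positive stabilizer. The output is real analytic. So if it is not invariant, then on almost every input some reordering changes it.

Let $T\ge1$ be the number of heads, summed over layers. Let $M$ be the largest number of sigmoids evaluated at one position, also summed over layers. A decoder is \emph{division-free} if its circuits use neither $\div$ nor $\sqrt{\cdot}$; its heads still use softmax. The disentangled transformer of \cite{nichani,alur} is division-free, with $M=0$ and $T$ equal to its depth.\footnote{A beginning-of-sequence token only replaces $N$ by $N+1$.}

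The \emph{scores} of a decoder are the functions $z_{tu}$ and the arguments of its sigmoids. A score is \emph{late} if it is evaluated at a position $t\ge n$, and \emph{early} otherwise. The number of late scores is at most
\[
B=(s+1)(TN+M).
\]
The next definition describes which scores suffice to compute a function.

\begin{definition}[Programs and local scores]
A \emph{program} is a list of real-analytic functions $w_1,\dots,w_m$ of $(x,q)$, called its scores, in which each $w_r$ is algebraic over $\R(x,q,e^{w_1},\dots,e^{w_{r-1}})$. It \emph{computes} $F$ if $F$ is algebraic over $\R(x,q,e^{w_1},\dots,e^{w_m})$. It is \emph{rational} if the $w_r$ and $F$ belong to these fields. A function is \emph{$k$-local} if it is a sum of analytic functions that each depend on at most $k$ context tokens and not on $q$.
\end{definition}

The scores of a decoder, in order of evaluation, form a program for its output. First-layer scores between context tokens are $2$-local, while deeper scores generally are not. A query--key product such as $\langle x_i,x_j\rangle$, $i\ne j$, is not $1$-local.

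\subsection{The collapse of invariant decoders to two-token scores.}\label{sec:pair}

\begin{restatable}{theorem}{thmpair}\label{thm:pair}
Suppose a decoder with $B<(n-1)(n-4)/2$ computes an invariant function $F$. Then $F$ has a program in which all but at most $4B$ scores are $2$-local.
\end{restatable}

For $M=0$ the hypothesis holds whenever $(s+1)T\le n/4$. A model with one query token and $32$ layers, each with $32$ heads and $14{,}336$ gates, satisfies it for $n\ge5000$.

The exceptional scores also have structure. If $4B<n(n-3)/2$, they can be drawn from functions that are invariant up to sign and from at most $4B/(n-1)$ families $(g_1,\dots,g_n)$ with $\sigma g_i=\pm g_{\sigma(i)}$. Such a family assigns one score to each token, as a pooling head in a set network does \cite{lee}.

The intuition is that any token could have come last, so only $B$ independent essential scores can depend on any one token. A score involving three particular tokens has about $n^2/2$ permuted copies involving the last token, which is too many. The proof makes ``essential'' precise in a way that allows for cancellations between heads and layers.

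\subsection{The collapse of division-free invariant decoders to one-token scores.}\label{sec:single}

\begin{restatable}{theorem}{thmsingle}\label{thm:single}
Suppose a division-free decoder with $(s+1)(T\log_2N+M)<n-1$ computes an invariant function $F$. Then $F$ has a rational program in which all but at most $4B$ scores are $1$-local. Moreover, all scores of the decoder can be overwritten simultaneously, each by a $1$-local function plus a linear combination of these exceptional scores, without changing the output.
\end{restatable}

In particular, an invariant transformer in the unpadded model of \cite{alur}, of depth $T<(n-1)/\log_2n$, needs at most $4Tn$ scores that couple different tokens. The additional obstruction is the softmax denominator. It sums over a prefix, and a division-free decoder has little ability to cancel it.

\subsection{The impossibility of reproducing bidirectional attention with few scratch tokens.}\label{sec:lower}

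For $d=1$, define
\[
\psi(y)=\frac{\sum_{j=1}^n x_je^{yx_j}}{\sum_{j=1}^n e^{yx_j}},\qquad
F_1(x)=\frac1n\sum_{i=1}^n\psi(x_i),\qquad
F_2(x)=\frac1n\sum_{i=1}^n\psi(\psi(x_i)).
\]
The function $F_k$ is invariant. The unmasked model of \cite{alur} computes it with $k$ attention layers followed by one uniform layer. The constructions in \cite{alur} send their weights to infinity, so the second part of our lower bound allows such limits. An \emph{architecture} is a decoder whose real constants are left unspecified.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
(a) A division-free decoder that computes $F_1$ has $B\ge\binom{n+1}{2}-1$.

(b) Fix an architecture, which may also contain $\max$ gates. If $F_2$ is a pointwise limit on $[0,1]^n$ of decoders with this architecture, then $B\ge n(n-1)$.

In both cases, $M=0$ implies $(s+1)T\ge n/4$.
\end{restatable}

\subsection{The possibility of avoiding the collapse.}\label{sec:possible}

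For a finite set $\cM$ of nonconstant monomials in scalar tokens, let $F_\cM=\sum_{z\in\cM}\sig(z)$.

\begin{restatable}{theorem}{thmpossible}\label{thm:possible}
(a) For every $s$ and $k\in\{1,2\}$, a division-free decoder with $M=0$ and $T=k\lceil n/(s+1)\rceil+2$ computes $F_k$ exactly.

(b) If every monomial in $\cM$ involves more than $k$ tokens, then every program for $F_\cM$ has at least $|\cM|$ scores that are not $k$-local.

(c) The following models compute $F_\cM$ exactly, with $s=0$.
\begin{center}
\begin{tabular}{clll}
\toprule
 & $\cM$ & Model & $(T,M)$\\
\midrule
1 & $\{x_ix_jx_l:i<j<l\}$ & division-free decoder & $(2,\binom{n-1}{2})$\\
2 & $\{x_ix_j:i<j\}$ & division-free decoder & $(2,n-1)$ or $(O(n/\log n),0)$\\
3 & $\{x_ix_j:i<j\}$ & decoder & $(2,0)$\\
4 & $\{x_1x_ix_j:1<i<j\}$ & decoder & $(3,0)$\\
5 & $\{(x_1\cdots x_n)x_ix_j:i<j\}$ & unmasked transformer & $(3,0)$\\
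\bottomrule
\end{tabular}
\end{center}
\end{restatable}

Part (a) matches Theorem~\ref{thm:lower} up to a constant factor for all $s\le n$. Row 1 has $B=(1+o(1))n^2/2$ and needs $\binom n3$ scores that are not $2$-local. So the threshold in Theorem~\ref{thm:pair} is sharp up to a factor $1+o(1)$. Row 2 shows the same for Theorem~\ref{thm:single}, and shows that its logarithm is needed. Row 3 shows that Theorem~\ref{thm:single} fails with division. Rows 4 and 5 show that the collapse needs both invariance and the causal mask.

\appendix

\section{Additional related work}\label{app:related}

Ewer et al.\ \cite{ewer} separate encoders from decoders for exact computation at all lengths, under a condition on the positional embeddings and without scratch tokens. They also observe that a decoder does linear work on a new token where an encoder does quadratic work, and they derive a linear depth bound from a conjecture about triplet counting. Our parameter $B$ expresses the same intuition, and Theorem~\ref{thm:lower} turns it into an unconditional bound over the reals. Chen, Peng and Wu \cite{cpw} prove a lower bound of $n^{2^{-4L}}$ on width times precision for $L$-layer decoders. Their bound allows arbitrary feed-forward maps and discrete inputs, so it is incomparable with ours. Ding et al.\ \cite{ding} compare causal and unmasked linear attention for in-context regression. Scratch tokens are studied in \cite{pfau,london}; the latter proves a separation at constant precision.

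Shahverdi et al.\ \cite{shahverdi} show that equivariant networks are equivariant layer by layer, assuming identifiability. Our Lemma~\ref{lem:sym} is an analogue for spaces of scores that needs no such assumption. Related in spirit are the simulation of order-invariant streaming algorithms by unordered ones \cite{feldman} and the support theorem for symmetric circuits \cite{anderson}.

Lemma~\ref{lem:tower} is a standard consequence of Ax's theorem and is close to Risch's structure theorem \cite{risch}. The idea of intersecting spaces of exponents comes from the model theory of exponential fields \cite{zilber}. Marcotte and Bruna \cite{marcotte} apply Ax's theorem to interpolation by attention networks, and Li and Wu \cite{liwu} study identities between circuits with exponential gates. The use of Newton polytopes to constrain factors goes back to Ostrowski; see \cite{gao}. The linearization step in Theorem~\ref{thm:lower}(b) is a standard device of differential algebra.

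\section{Proofs}\label{app:proofs}

We use the following known results.

\begin{itemize}
\item \textbf{Ax's theorem} \cite{ax}. If $u_1,\dots,u_m\in\R[[t_1,\dots,t_D]]$ have no constant terms and are linearly independent over $\Q$, then $\R(u_1,\dots,u_m,e^{u_1},\dots,e^{u_m})$ has transcendence degree at least $m+\operatorname{rank}(\partial u_i/\partial t_j)$ over $\R$.

\item \textbf{Small representations} \cite{rasala}. For $m\ge9$, an irreducible representation of $S_m$ of dimension less than $m(m-3)/2$ is the trivial, sign, standard or sign-twisted standard representation. This also holds over $\Q$, since every irreducible representation of $S_m$ is defined over $\Q$.

\item \textbf{Newton polytopes.} Let $\Newt(P)$ be the convex hull of the exponents of a nonzero Laurent polynomial $P$. Then $\Newt(PQ)=\Newt(P)+\Newt(Q)$ (see \cite{gao}). A Minkowski sum of polytopes has at least as many vertices as each summand. A summand of a simplex is a point or a scaled translate of that simplex.

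\item \textbf{Uniform finiteness} \cite{wilkie,dries}. In a family of subsets of $\R$ definable in $(\R,+,\times,<,\exp)$, the number of boundary points of a member is finite and uniformly bounded.
\end{itemize}

Adding a constant to a score does not change the fields in the definition of a program. We therefore \emph{normalize} scores to vanish at the origin. Spans and dimensions are over $\Q$ unless stated otherwise. A \emph{tower} is the span of the normalized scores of a program. A sum of towers is a tower, because programs can be concatenated.

For a space $U$ of analytic functions, let $\cF(U)$ be the field generated over $\R$ by the input coordinates and $\{e^u:u\in U\}$. Let $\cA(U)$ be the set of analytic functions that are algebraic over $\cF(U)$. The first lemma holds for any number $D$ of input coordinates.

\begin{lemma}\label{lem:tower}
Let $U$ be a tower.
\begin{enumerate}
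\item[(a)] If $u_1,\dots,u_m$ is a basis of $U$, then the coordinates and $e^{u_1},\dots,e^{u_m}$ are algebraically independent over $\R$.
\item[(b)] For subspaces $U',U''\subseteq U$, we have $\cF(U')\cap\cF(U'')=\cF(U'\cap U'')$ and $\cA(U')\cap\cA(U'')=\cA(U'\cap U'')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Append coordinates to the basis to get an independent list $u_1,\dots,u_{m'}$ whose span contains every coordinate. Its Jacobian has rank $D$. Since $U$ is a tower, each $u_i$ is algebraic over the field generated by the coordinates and $e^{u_1},\dots,e^{u_{m'}}$. By Ax's theorem, applied to Taylor series at the origin, this field has transcendence degree at least $m'+D$. That is its number of generators.

(b) Choose a basis of $U$ that contains bases of $U'\cap U''$, $U'$ and $U''$. If $X'$ and $X''$ are subsets of an algebraically independent set, then an element algebraic over both $\R(X')$ and $\R(X'')$ is algebraic over $\R(X'\cap X'')$. With (a), this proves the claim for $\cA$. Likewise $\R(X')\cap\R(X'')=\R(X'\cap X'')$. This proves the claim for $\cF$, after we divide the basis by an integer so that the element in question involves only integer powers of the $e^{u_i}$.
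\end{proof}

Now fix a decoder that computes an invariant $F$. Let $V_r$ be the span of its first $r$ normalized scores, in order of evaluation, and let $V$ be the span of all of them. Write $V=V^\early+V^\late$ for the spans of the early and late scores. Then $\dim V^\late\le B$. By the causal mask, functions in $V^\early$ depend on neither $x_n$ nor $q$. Define
\[
W_r=\bigcap_{\sigma\in S_n}\sigma V_r,\qquad W=\bigcap_{\sigma\in S_n}\sigma V,\qquad
W^{(i)}=\{w\in W: w\text{ depends on neither }x_i\text{ nor }q\}.
\]
The spaces $W_r$ and $W$ are stable under $S_n$.

\begin{lemma}\label{lem:sym}
We have $W_r\subseteq\cA(W_{r-1})$ for all $r\ge1$, and $F\in\cA(W)$. For a division-free decoder the same holds with $\cF$ in place of $\cA$. Each $W^{(i)}$ has codimension at most $B$ in $W$.
\end{lemma}

\begin{proof}
For every $\sigma$ we have $W_r\subseteq\sigma V_r\subseteq\cA(\sigma V_{r-1})$ and $F=\sigma F\in\cA(\sigma V)$. Intersect over $\sigma$, applying Lemma~\ref{lem:tower}(b) in the tower $\sum_\sigma\sigma V$. The argument for $\cF$ is identical. Finally, $W^{(n)}$ contains $W\cap V^\early$, which has codimension at most $B$ in $W$, and $\sigma W^{(n)}=W^{(\sigma(n))}$.
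\end{proof}

A \emph{double difference} is an operator $\Delta=(1-\alpha)(1-\beta)$, where $\alpha,\beta\in S_n$ are disjoint $3$-cycles. Its \emph{support} is the set of six indices that they move. Every double difference annihilates every $1$-local function, since $\alpha$ and $\beta$ commute and at least one of them fixes any given token.

Write $\partial_i$ for the gradient in $x_i$. An analytic $w$ that does not depend on $q$ is $k$-local exactly when its mixed derivatives in any $k+1$ distinct tokens vanish. For the ``if'' direction, group the Taylor monomials of $w$ by the set of tokens they involve. Each group is a globally analytic function, because it is an alternating sum of copies of $w$ with some tokens set to zero.

\begin{lemma}\label{lem:diff}
Suppose $B<(n-1)(n-4)/2$.
\begin{enumerate}
\item[(a)] If $i$ is outside the support of $\Delta$, then $\Delta$ annihilates every representation of the stabilizer of $i$ that has dimension at most $B$. In particular, $\Delta W\subseteq W^{(i)}$.
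\item[(b)] Let $i,i',i'',j,j',j''$ be distinct, and suppose $w$ does not depend on $x_{i'},x_{i''},x_{j'},x_{j''}$. For $\alpha=(i\;i'\;i'')$ and $\beta=(j\;j'\;j'')$ we have $\partial_i\partial_j\Delta w=\partial_i\partial_jw$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The stabilizer is a copy of $S_{n-1}$, so the representation is a direct sum of the four small irreducibles. The operator $\Delta$ annihilates the permutation representation, since each basis vector is fixed by $\alpha$ or by $\beta$. Hence it annihilates the trivial and standard representations. As $\alpha$ and $\beta$ are even, it also annihilates their sign twists. For the last claim, apply this to $W/W^{(i)}$.

(b) The functions $\alpha w$ and $\alpha\beta w$ do not depend on $x_i$, and $\beta w$ does not depend on $x_j$.
\end{proof}

\subsection{Proof of Theorem 1}

\thmpair*

\begin{proof}
Let $L$ be the space of $2$-local functions in $W$. We claim that $L$ contains
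\[
W^\circ=W^{(1)}\cap W^{(2)}\cap W^{(3)}\cap W^{(4)},
\]
which has codimension at most $4B$ in $W$.

Take $w\in W^\circ$ and distinct indices $i,j,l$. If one of them is at most $4$, then $\partial_i\partial_j\partial_lw=0$. Otherwise form $\Delta$ from the cycles $(i\;1\;2)$ and $(j\;3\;4)$. By Lemma~\ref{lem:diff}(a), $\Delta w$ does not depend on $x_l$. By Lemma~\ref{lem:diff}(b),
\[
\partial_i\partial_j\partial_lw=\partial_i\partial_j\partial_l\Delta w=0.
\]
This proves the claim.

Now build an ordered basis of $W$ in stages. At stage $r$, extend the basis of $W_{r-1}$ to one of $W_{r-1}+(W_r\cap L)$ using elements of $L$. Then extend it to a basis of $W_r$ using further elements, which we call exceptional. By Lemma~\ref{lem:sym}, this list is a program for $F$. The number of exceptional elements is
\[
\sum_r\dim\frac{W_r+L}{W_{r-1}+L}=\dim W/L\le4B.\qedhere
\]
\end{proof}

To get the structure described after the theorem, choose the exceptional elements at stage $r$ from an $S_n$-stable complement of $W_{r-1}+(W_r\cap L)$ in $W_r$. If $4B<n(n-3)/2$, these complements are sums of the four small irreducibles of $S_n$. A one-dimensional summand is spanned by a function that is invariant up to sign. Any other summand has dimension $n-1$ and is spanned by a family with $\sigma g_i=\pm g_{\sigma(i)}$.

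\subsection{Proof of Theorem 2}

\thmsingle*

We view the output as a fraction in independent exponentials. Any factor of its denominator must divide a softmax denominator under every ordering. We show that such a factor cannot involve two-token scores in an essential way, and then that the numerator cannot either.

\begin{proof}
The hypothesis gives $\log_2N\ge4$ and $N\le5n/4$. Therefore
\[
B\le(s+1)(T\log_2N+M)\frac{N}{\log_2N}<(n-1)\frac{5n}{16}\le\frac{(n-1)(n-4)}2,
\]
and Lemma~\ref{lem:diff} applies. Define
\[
S=\{w\in W:\Delta w=0\text{ for every double difference }\Delta\}.
\]

\emph{Step 1: the ring.} Let $\Lambda$ be the additive group generated by the normalized scores and all their permuted copies. It is finitely generated and torsion-free, so $\Lambda\cong\mathbb Z^m$ for some $m$. By Lemma~\ref{lem:tower}(a),
\[
A=\R(x,q)[e^v:v\in\Lambda]
\]
is a Laurent polynomial ring over $\R(x,q)$. It has unique factorization, and $S_n$ acts on it by ring automorphisms. For nonzero $P\in A$, let $D(P)$ be the span of the differences between exponents of $P$. The product rule for Newton polytopes gives $D(PQ)=D(P)+D(Q)$.

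Call the elements $\sum_{u\le t}e^{z_{tu}}$ and $1+e^z$ that arise from heads and sigmoids the \emph{denominators}. They have positive real coefficients, and at most $N$ and $2$ terms respectively. A denominator $Z$ is early or late according to its position, and then $D(Z)\subseteq V^\early$ or $D(Z)\subseteq V^\late$.

Let $\cR$ be the $\R$-algebra generated by the coordinates, the attention weights and the sigmoid outputs. Since the decoder is division-free, $\cR$ contains $F$ and $V$. Every element of $\cR$ is an element of $A$ divided by a product of denominators.

\emph{Step 2: factors that occur under every ordering.} Let $p\in A$ be irreducible, and suppose that for every $\sigma$ the element $\sigma p$ divides some denominator. We show that $D(p)\subseteq S$.

Since $\sigma D(p)\subseteq V$ for all $\sigma$, we have $D(p)\subseteq W$. Let $I=\{i:D(p)\not\subseteq W^{(i)}\}$. If $i\in I$ and $\sigma(i)=n$, then $\sigma p$ cannot divide an early denominator, so $\sigma D(p)\subseteq V^\late$. Hence the images of $D(p)$ under the stabilizer of $i$ span a representation of dimension at most $B$. By Lemma~\ref{lem:diff}(a),
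\begin{equation}\label{eq:support}
\Delta D(p)\ne0\quad\Longrightarrow\quad I\text{ is contained in the support of }\Delta.
\end{equation}

Suppose that $D(p)\not\subseteq S$. Then \eqref{eq:support} gives $|I|\le6$. In particular, functions in $D(p)$ depend only on the tokens in $I$, and not on $q$. Some $w\in D(p)$ is not $1$-local, since otherwise $D(p)\subseteq S$. So $\partial_i\partial_jw\ne0$ for some distinct $i,j\in I$. Apply Lemma~\ref{lem:diff}(b) with four further indices outside $I$. It gives $\Delta w\ne0$, and \eqref{eq:support} now forces $I=\{i,j\}$.

For each $u<n$, let $p_u=\sigma p$ for some $\sigma$ that sends $(i,j)$ to $(n,u)$. The functions in $D(p_u)$ depend only on $x_n$ and $x_u$, and $\partial_n\partial_u$ does not annihilate all of them. Thus $p_1,\dots,p_{n-1}$ are pairwise non-associate irreducibles, and each divides a late denominator.

Suppose that a denominator $Z$ is divisible by $p_u$ for all $u$ in a set $J$. Then it is divisible by their product. For $u\in J$, choose a $\Q$-linear functional $\lambda_u$ on the span of $\Lambda$ that vanishes on the kernel of $\partial_n\partial_u$ but not on $D(p_u)$. The map $(\lambda_u)_{u\in J}$ sends $\Newt(p_u)$ to a segment of positive length parallel to the $u$th axis. So the image of $\Newt(Z)$ has a $|J|$-dimensional box as a Minkowski summand, and it has at least $2^{|J|}$ vertices. Hence $Z$ has at least $2^{|J|}$ terms. Summing over the late denominators gives
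\[
n-1\le(s+1)(T\log_2N+M),
\]
contrary to the hypothesis.

\emph{Step 3: numerators.} Let $f\ne0$ satisfy $\sigma f\in\cR$ for all $\sigma$, and write $f=P/Q$ in lowest terms in $A$. Then $\sigma P/\sigma Q$ is also in lowest terms, so Step 2 applies to every irreducible factor of $Q$. Hence $D(Q)\subseteq S$. After multiplying $P$ and $Q$ by a monomial, all exponents of $Q$ lie in $S$.

For a linear functional $\lambda$, let $\deg_\lambda$ of a Laurent polynomial be the largest value of $\lambda$ on its exponents, and extend this to fractions by subtraction. The degree of a product is the sum of the degrees, and the degree of a sum is at most their maximum. Coordinates have degree zero. Attention weights and sigmoid outputs have degree at most zero, because the exponent in the numerator also occurs in the denominator, where all coefficients are positive. So $\deg_\lambda f\le0$.

If $\lambda$ vanishes on $S$, this gives $\deg_\lambda P\le0$ and $\deg_{-\lambda}P\le0$. Thus $\lambda$ vanishes on every exponent of $P$. All exponents of $P$ therefore lie in $S$, and $f\in\cF(S)$.

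\emph{Step 4: the program.} Step 3 applies to $F$ and to every element of $W$. Put $S_r=S\cap W_r$. Lemmas~\ref{lem:tower}(b) and~\ref{lem:sym} give
\[
S_r\subseteq\cF(S)\cap\cF(W_{r-1})=\cF(S_{r-1}),\qquad F\in\cF(S).
\]
If $w\in S\cap W^\circ$ and $i,j>4$ are distinct, then Lemma~\ref{lem:diff}(b) gives $\partial_i\partial_jw=\partial_i\partial_j\Delta w=0$. So the $1$-local functions have codimension at most $4B$ in $S$. Choose a basis of $S$ in stages, as in the proof of Theorem~\ref{thm:pair}. Dividing this basis by a suitable integer makes it a rational program for $F$.

Finally, let $\pi$ be a $\Q$-linear projection from the span of $\Lambda$ onto $S$. Overwrite each score $z$ of the decoder by $z(0)+\pi(z-z(0))$, which has the required form. The $\R(x,q)$-linear homomorphism $e^v\mapsto e^{\pi v}$ sends every denominator to a positive function, so it extends to $\cR$. It sends $F$ to the output $\widetilde F$ of the overwritten decoder. By Step 3, $QF=P$ for some $P$ and $Q\ne0$ that this homomorphism fixes. Hence $Q\widetilde F=P$, and $\widetilde F=F$.
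\end{proof}

\subsection{Proof of Theorem 3}

\thmlower*

\begin{proof}[Proof of (a)]
Use the ring $A$ of the previous proof, with the monomials $x_ix_j$ added to $\Lambda$. We have $nF_1=\sum_iP_i/Z_i$, where $Z_i=\sum_je^{x_ix_j}$ and $P_i=\sum_jx_je^{x_ix_j}$. Let $p_i$ be an irreducible factor of $Z_i$. Since $\Newt(Z_i)$ is a simplex,
\[
D(p_i)=D(Z_i)=\operatorname{span}\{x_i(x_j-x_l):j,l\in[n]\}.
\]
These spaces are distinct and have dimension $n-1$, so $p_i\nmid Z_j$ for $j\ne i$. Also $p_i\nmid P_i$. Otherwise $p_i$ would divide $P_i-x_1Z_i$, which is nonzero and has only $n-1$ terms.

Thus $p_i$ divides the reduced denominator of $F_1$, and so it divides a denominator of the decoder. That denominator is late, because $D(p_i)$ contains a function that depends on $x_n$. Hence $V^\late$ contains $\sum_iD(Z_i)$. This is the space of rational quadratic forms whose coefficients sum to zero, and it has dimension $\binom{n+1}2-1$.
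\end{proof}

\begin{proof}[Proof of (b)]
Fix $x_1,\dots,x_{n-1}\in(0,1)$ linearly independent over $\Q$, fix $q$, and let $x_n=u$ vary. Put $g(u)=F_2(x)$. We bound from both sides the least order of an algebraic differential equation satisfied by $g$.

\emph{Step 1: independent exponentials.} Let $E_i=e^{x_iu}$, so that $E_n=e^{u^2}$. By Lemma~\ref{lem:tower}(a), the functions $u,E_1,\dots,E_n$ are algebraically independent. The field $K$ that they generate is closed under $d/du$. It contains $y_i=\psi(x_i)$, since
\[
y_i=\frac{a_i+uE_i}{b_i+E_i}\quad(i<n),\qquad y_n=\frac{\sum_jx_jE_j}{\sum_jE_j},
\]
for constants $a_i$ and $b_i>0$.

Suppose that $\sum_{i,j}c_{ij}y_ix_j$ is a polynomial in $u$, with $c_{ij}\in\Q$. Only $y_n$ involves $E_n$, so $\sum_jc_{nj}x_j=0$. Of the remaining $y$'s, only $y_i$ involves $E_i$, so $\sum_jc_{ij}x_j=0$ for every $i$. Hence all $c_{ij}$ vanish. By Lemma~\ref{lem:tower}(a), the $n^2$ functions $G_{ij}=e^{y_ix_j}$ are algebraically independent over $K$. In these variables,
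\[
ng=\sum_i\frac{\sum_jx_jG_{ij}}{\sum_jG_{ij}}.
\]

\emph{Step 2: every equation for $g$ has order at least $n(n-1)$.} Consider the derivations $\theta_{ij}=G_{ij}\,\partial/\partial G_{ij}$ of $K(G)$ over $K$. They commute with $d/du$, because $G_{ij}'/G_{ij}\in K$. For real $c_{ij}$,
\[
n\sum_{i,j}c_{ij}\theta_{ij}g=\sum_i\frac{\sum_{j<l}(c_{ij}-c_{il})(x_j-x_l)G_{ij}G_{il}}{(\sum_jG_{ij})^2}.
\]
If this vanishes as a function of $u$, then it vanishes identically in $G$. Substituting $(0,\dots,0,1)$ for every row of $G$ except the $i$th shows that $c_{ij}=c_{il}$ for all $j,l$. So the $n(n-1)$ analytic functions $\theta_{ij}g$ with $j<n$ are linearly independent over $\R$.

Suppose that $P(u,g,g',\dots,g^{(r)})=0$ for a nonzero real polynomial $P(u,Y_0,\dots,Y_r)$, chosen of least total degree. Applying $\theta_{ij}$ gives
\[
\sum_{k=0}^r\frac{\partial P}{\partial Y_k}(u,g,\dots,g^{(r)})\,(\theta_{ij}g)^{(k)}=0.
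\]
By minimality, not all of these coefficients vanish identically. So every $\theta_{ij}g$ solves the same nontrivial linear equation of order at most $r$. On an interval where the leading coefficient has no zero, the solutions form a real vector space of dimension at most $r$. Therefore $r\ge n(n-1)$.

\emph{Step 3: derivatives converge.} Let $f_\nu(u)$ be decoder outputs that converge pointwise to $g$ on $[0,1]$. Everything computed before position $n$ is constant in $u$. So all $f_\nu$ are computed by one circuit, with real parameters $c_\nu$, that has algebraic gates, $\max$ gates and at most $B$ exponential gates.

By uniform finiteness, a bounded number of points cuts $[0,1]$ into open intervals on which each $\max$ gate takes one branch and each of $f_\nu',\dots,f_\nu^{(B+1)}$ has constant sign. One of these intervals has length bounded below independently of $\nu$. After passing to a subsequence, we may use a single open interval $J$, with the same branches and signs, for all $\nu$.

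On $J$, each $f_\nu^{(k)}$ with $k<B$ is convex or concave, so its derivative lies between its left and right difference quotients. Since $g$ is smooth, induction on $k$ gives $f_\nu^{(k)}\to g^{(k)}$ pointwise on $J$ for all $k\le B$.

\emph{Step 4: $g$ satisfies an equation of order $B$.} Regard the outputs of the exponential gates as free variables. By the chain rule, on $J$ the point
\[
(u,f_\nu(u),\dots,f_\nu^{(B)}(u))\in\R^{B+2}
\]
is a fixed semialgebraic function of $c_\nu$, $u$ and these variables. For fixed $c_\nu$, the image of this function has dimension at most $B+1$, so it has empty interior.

By quantifier elimination, the image is described by sign conditions on a fixed finite list of polynomials in the parameters and the point. Let $P_\nu$ be the product of those that are not identically zero after substituting $c_\nu$. Then $P_\nu$ vanishes on the image, because a point of the image where it did not vanish would be an interior point.

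The polynomials $P_\nu$ are nonzero and have bounded degree. Scale them to have unit coefficient norm, and pass to a subsequence converging to some $P\ne0$. Step 3 gives $P(u,g,\dots,g^{(B)})=0$ on $J$, and hence everywhere by analyticity. Step 2 now gives $B\ge n(n-1)$.
\end{proof}

Both parts give $B\ge n^2/2$. If $M=0$ and $s\le n$, then $B\le2n(s+1)T$, so $(s+1)T\ge n/4$. If $s>n$, this inequality is immediate.

\subsection{Proof of Theorem 4}

\thmpossible*

Let $\mathbf e_u$ be the $u$th unit vector. We use two kinds of head with uniform weights. A \emph{gathering} head has values $x_u\mathbf e_u$ for $u\le n$ and zero afterwards. After rescaling, it gives each position every context token that the position can see. A \emph{summing} head gives the last position the sum of one number from each position.

\begin{proof}[Proof of (a)]
After a gathering head, positions $n,\dots,n+s$ all hold $x$. Give position $u$ the value $x_{\min(u,n)}$ and the key $(x_{\min(u,n)},\mathbf 1[u\ge n])$. At a position $t\ge n$, the query $(y,-\log(t-n+1))$ returns exactly $\psi(y)$. Indeed, each of the $t-n+1$ visible copies of $x_n$ has its weight divided by $t-n+1$.

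Split the indices $i\in[n]$ evenly among these $s+1$ positions. Each of $k$ layers applies $\psi$ once for every index, using $\lceil n/(s+1)\rceil$ heads. A summing head then gives $F_k$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $U$ be the tower of a program for $F_\cM$. Let $U_0$ be the span of $\cM$, which is also a tower. By Lemma~\ref{lem:tower}(b), $F_\cM\in\cA(U\cap U_0)$.

Suppose that $U\cap U_0\ne U_0$, and choose a nonzero functional $\lambda$ on $U_0$ that vanishes on $U\cap U_0$. By Lemma~\ref{lem:tower}(a), there is a derivation $\theta$ of $\cF(U_0)$ over $\R(x,q)$ with $\theta e^v=\lambda(v)e^v$. It annihilates $\cF(U\cap U_0)$, and hence every element algebraic over that field. So
\[
0=\theta F_\cM=\sum_{z\in\cM}\lambda(z)\frac{e^z}{(1+e^z)^2},
\]
which contradicts the algebraic independence of the $e^z$. Thus $U\supseteq U_0$. No nonzero element of $U_0$ is $k$-local, so $U$ has dimension at least $|\cM|$ modulo the $k$-local functions.
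\end{proof}

\begin{proof}[Proof of (c)]
Every construction ends with a summing head.

For row 1 and the first option in row 2, use a gathering head. Position $t$ then evaluates the sigmoids of the monomials whose largest index is $t$.

For the second option in row 2, again use a gathering head. Assign the pair $i<j$ to position $j$ if $j>n/2$, and to position $j+\lceil n/2\rceil$ otherwise. Each position receives at most $2n$ pairs. Let $b=\lfloor\log_2(n/2)\rfloor$, and label position $u$ by the binary digits $\gamma(u)\in\{0,1\}^b$ of $u\bmod2^b$. A position $t>n/2$ sees every label. Let $m_{tu}$ be the number of positions up to $t$ that have label $\gamma(u)$.

Let $z\in\R^b$ list $b$ of the products $x_ix_j$ assigned to position $t$. With keys $\mathbf e_u$, position $t$ can choose its query so that its scores are $\langle z,\gamma(u)\rangle-\log m_{tu}$. The total weight on label $\gamma$ is then proportional to $e^{\langle z,\gamma\rangle}$, which is a product distribution. With values $\gamma(u)$, the head returns $(\sig(z_1),\dots,\sig(z_b))$. So $\lceil2n/b\rceil$ such heads suffice.

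For row 3, use the query $x_t\sum_{u<t}\mathbf e_u$, the keys $x_u\mathbf e_u$ and the values $\mathbf e_u$. The head returns its own weights $a_1,\dots,a_t$, and $a_u/(a_u+a_t)=\sig(x_tx_u)$ for $u<t$.

For rows 4 and 5, put a gathering head before the construction for row 3. In row 4, multiply the query by $x_1$ and omit $u=1$ from the final sum. In row 5 there is no mask, so every position holds all of $x$ and can multiply its query by $x_1\cdots x_n$.
\end{proof}

\end{document}
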